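# A Growth Dichotomy for Bounded-Length Learning of Register Automata with Invertible Data Operations of Finite Height

Claude

*Autonomous unpublished manuscript*

**Abstract.** Register automata can be learned from tests when data values are only compared. Much less is known about the cost of learning when the system also computes with them. We determine when this cost is polynomial for finite sets of invertible data operations of *finite height*. This class includes all invertible affine maps on vectors over a field, and all free group actions. In our setting, the number of registers is fixed, guards test equalities, and the learner must be correct on all words up to a given length. We prove that polynomially many membership and equivalence queries, with register automata of polynomial size as hypotheses, suffice *if and only if the operations generate a virtually nilpotent group*. The algorithm needs no information about which values the system stores or how it updates them. It runs in polynomial time for effective theories, such as rational affine maps. The lower bound is unconditional for hypotheses that store a bounded number of input values. For effective theories, a standard pseudorandomness assumption extends it to all polynomial-time learners.

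## 1 Introduction

*Active Automata Learning* [1, 22] builds a model of a component by testing it. *Register Automata* (RAs) extend these models with variables and guards, and can therefore describe data flow [5]. The main obstacle to learning them is the number of tests. Fiterău-Broştean, Jonsson, Sagonas and Tåquist [10] address it, for the theory of equality, by *restricting* the data values that a test may use. Their algorithm $SL^\lambda_=$ typically separates two locations with a single test per prefix, although its worst case remains exponential. They list restriction policies for other theories as future work.

Other theories matter because real components increment sequence numbers, update checksums and encrypt identifiers. Handling such operations is a recognized challenge for model learning [24]. Before designing a policy for a theory, one would like to know whether any policy can succeed. This raises the question: *for which data operations do polynomially many tests suffice?*

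We answer it for invertible operations of finite height, that is, with chains of fixed-point sets of bounded length. Fix the number $k$ of registers. Let $n$ be the number of locations of the system, and let $M$ be the length up to which the model must be correct. Our hypotheses store input values, and their guards may use compositions of the operations and arbitrary constants. Let $G$ be the group that the operations generate.

- If $G$ is virtually nilpotent, a number of queries polynomial in $n$, $M$ and the number of actions suffices. The hypotheses are deterministic, have $k$ registers and have polynomial size. The system may apply operations to its registers without showing the results.
- Otherwise, for some $k$, every learner whose hypotheses have a bounded number of registers needs superpolynomially many queries or hypotheses of superpolynomial size. This holds even for randomized learners with unlimited computation.

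The boundary is not the one that the individual operations suggest. Over $\mathbb Q$, the pair $2x,\,3x$ is on the easy side, while $2x,\,x+1$ is on the hard side. Fletcher's running sums, which do not commute, are on the easy side. A polynomial rolling hash is on the hard side.

We present the algorithm in Section 4, state the bounds in Section 5, and apply them to concrete theories in Section 6. The main proofs are in the appendices.

**Related Work.** The closest algorithms are $SL^*$ [5], $SL^\lambda$ [7] and $SL^\lambda_=$ [10], whose worst-case bounds are exponential. For equality, nominal automata can be learned [19], with polynomially many queries in fixed dimension [27]. RAs with a fixed permutation policy can be learned in polynomial time with an extra memorability oracle [4]. Sums with constants have been used to learn TCP models [9], and general guards have been inferred by genetic programming [13]. We know of no earlier classification of operations by their learning cost. Learning up to a length bound is the setting of cover automata [15]. Gromov's theorem has been used in automata theory before, for example in [8].

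Several of our tools are classical. The learner uses the binary search of Rivest and Schapire [22], and discards refuted rules as in Ishizaka's grammar learner [16]. Considering all candidates for hidden data flow is related to the treatment of clock resets in [26]. The unconditional bound combines crossing sequences [14] with an adversary in the style of Angluin [2]. The conditional bound uses repeated inputs [17, 21], and neutralizes membership queries in the spirit of [3]. Our contributions are the reduction of prefixes to templates, the construction of checkable storage from group growth, and the fact that these meet at the same boundary.

## 2 Main Ideas

Consider the integers with the successor operation, and the language of words $\mathsf{open}(d)\,\mathsf{data}(e)\,\mathsf{ack}(d+1)$. A hypothesis with one register must forget either $d$ or $e$ after two symbols. The learner does not know which.

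In [10], the parameters of a *suffix* are tied to registers or made fresh. We restrict the *prefix* instead. A location is a *template*, in which each parameter is a function of one register or a value from a fixed pool. The two choices above give the templates
$$\mathsf{open}(x)\,\mathsf{data}(c)\qquad\text{and}\qquad \mathsf{open}(c)\,\mathsf{data}(x),$$
where the forgotten value has been moved to a pool value $c$, say $0$. Given the accepted word $\mathsf{open}(1000)\,\mathsf{data}(5000)\,\mathsf{ack}(1001)$, the second choice is refuted by the single test $\mathsf{open}(0)\,\mathsf{data}(5000)\,\mathsf{ack}(1001)$.

Moving forgotten values to the pool has an important effect. Even a *wrong* choice leads to a template with a well-defined behavior, determined by the system's location and $k$ short terms. If few functions can be composed from a short sequence of operations, there are few behaviors. We show that the learner creates locations only when one of them has a new behavior.

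The lower bound uses the opposite situation. With the operations $2x$ and $2x+1$, the first and last values of a sequence of $q$ steps determine all $q$ choices. By storing these two values, a small automaton can force its input to repeat a long bit string many times. It can then compare two such strings, with tiny error, by checking a few secret parities in each repetition. Tests almost never reveal the error, and no small hypothesis can compare the strings exactly. We show that every theory of finite height and superpolynomial growth supports this construction.

## 3 Main Concepts

**Theories.** A *theory* consists of a set $\mathcal D$ of data values, a finite set $F$ of bijections of $\mathcal D$ closed under inverses, and a finite set $C\subseteq\mathcal D$ of constants. Let $G$ be the group generated by $F$. For $g\in G$, let $|g|$ be the length of a shortest word over $F$ that denotes $g$. Put $B(r)=\{g:|g|\le r\}$. The *growth* of $G$ is $\beta(r)=|B(r)|$. The *distance* between values $d$ and $d'$ is the least $|g|$ with $g(d)=d'$, and is infinite if there is no such $g$.

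The growth is *exponential* if $\beta(r)\ge 2^{\varepsilon r}$ for some $\varepsilon>0$ and all $r$. Otherwise $\beta(r)^{1/r}\to1$, and the growth is *subexponential*. A group is *virtually nilpotent* if it has a nilpotent subgroup of finite index. We use two results on finitely generated groups.

- Growth is polynomially bounded if and only if the group is virtually nilpotent (Wolf [25], Gromov [12]).
- A matrix group over a field is virtually nilpotent or has exponential growth (Tits [23], Milnor [18], Wolf [25]).

For $X\subseteq G$, let $\mathrm{Fix}(X)$ be the set of values fixed by every element of $X$.

**Definition 1.** A theory has *height at most* $h$, where $h\ge1$, if every strictly decreasing chain of sets $\mathrm{Fix}(X)$ has at most $h$ steps.

An action is *free* if only the identity has fixed points. Free actions have height at most 1, and pure equality is the case $F=\emptyset$. Affine maps on $\mathbb K^d$, for a field $\mathbb K$, have height at most $d+1$, since their fixed-point sets are empty or affine subspaces.

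For statements about running time, values are strings and elements of $G$ are words over $F$. A theory is *effective* if two tasks take polynomial time. The first is computing $g(d)$. The second, given finite $X,Y\subseteq G$ and $j$ in unary, is listing $j$ values that are fixed by all elements of $X$ and by no element of $Y$, or all such values if there are fewer.

**Register Automata.** A *word* is a sequence of symbols $\alpha(d)$, where $\alpha$ belongs to a finite set $\Sigma$ of actions and $d\in\mathcal D$. A *term* has the form $g(y)$, where $g\in G$ and $y$ is a register, the input parameter $p$, or a data value. It is *basic* if $|g|\le1$ and $y$ is a register, $p$, or a member of $C$. A *guard* is a Boolean combination of equations between terms.

An RA has finitely many locations, each with a set of registers and a label, accept or reject. The initial location has no registers. A transition has a source, an action, a guard and a destination, and assigns a term to each register of the destination. A *state* is a location together with values for its registers. A word is accepted if some run on it ends in an accepting location. We use three classes of RAs.

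- A *target* is a deterministic RA that uses only basic terms.
- A *plain target* is a target without constants whose assignments only copy registers or $p$.
- A *hypothesis* is an RA whose assignments only copy registers or $p$. Its guards may use any terms, and it may be nondeterministic. Its *size* is the total number of its locations, transitions and equations.

Our upper bounds hold for all targets, and our lower bounds hold already for plain targets.

**Learning.** The learner is given $\Sigma$, $k\ge1$ and a *horizon* $M\ge1$. The unknown language $\mathcal L$ is accepted by a target with at most $n$ locations and $k$ registers. For the lower bounds, the learner may also know $n$. A *membership query*, or test, returns $\mathcal L(w)$, which says whether $w\in\mathcal L$. An *equivalence query* returns a word of length at most $M$ that the hypothesis misclassifies, or *yes* if there is none. The learner succeeds when it receives *yes*. The data values in these words range over all of $\mathcal D$. Running time is also measured against the bit length of the counterexamples.

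## 4 The Learning Algorithm

Assume height at most $h$, and put $\Delta=2M^2$. All words in this section have length at most $M$.

### 4.1 Data Structures

The *$r$-type* of a value $d$ is $\{g\in B(r):g(d)=d\}$. The *pool* $P$ consists of $C$ and, for each $2\Delta$-type, $(M+|C|)\,\beta(\Delta)$ values of that type, or all of them if there are fewer.

Two positions of a word are *adjacent* if their values are at distance at most $2M$. The connected components are called *blocks*. Any two values of a block are at distance at most $\Delta-2M$. A block is *rooted* if one of its values is within distance $2M$ of $P$.

The *cell* of a tuple $\bar a=(a_1,\dots,a_j)$ is the set of tuples that satisfy the same equations
$$g(y)=y',\qquad g\in B(3\Delta),\quad y,y'\in\{x_1,\dots,x_j\}\cup P .$$
A *template* is a word $u$ whose parameters are terms $g(y)$ with $|g|\le\Delta$ and $y\in\{x_1,\dots,x_j\}\cup P$. Substituting $\bar a$ for the variables gives the word $u(\bar a)$.

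**Definition 2.** A *location* is a pair $(u,E)$, where $u$ is a template in $j=\min(|u|,k)$ variables and $E$ is a cell of $j$-tuples. For every $\bar a\in E$, each block of $u(\bar a)$ must be rooted or contain an entry of $\bar a$.

Locations are created by the function $\mathit{Reduce}(w,\bar b)$, which has two steps.

1. Consider, one at a time, each block of $w$ that is not rooted and contains no entry of $\bar b$. Pick one of its values $e$, and write its values as $g_\pi(e)$, with $|g_\pi|\le\Delta-2M$ and with the identity for $e$ itself. Choose $c\in P$ with the same $2\Delta$-type as $e$, at distance more than $\Delta$ from $C$ and from all values outside the block. Replace each $g_\pi(e)$ by $g_\pi(c)$.
2. Write each value of a rooted block as $g(c)$ with $c\in P$, and each remaining value as $g(x_i)$, where $b_i$ occurs in its block. In both cases take $|g|\le\Delta$. Return this template together with the cell of $\bar b$.

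### 4.2 Hypothesis Construction

The learner maintains a set $\Lambda$ of locations, initially only the one with the empty template. The label of $(u,E)$ is $\mathcal L(u(\bar a))$ for any one $\bar a\in E$.

A *slot* consists of a location $(u,E)\in\Lambda$ with $|u|<M$ and $j$ variables, an action $\alpha$, and the cell $E'$ of some tuple $(\bar a,d)$ with $\bar a\in E$. A *selection* $\sigma$ keeps all $j+1$ coordinates if $j<k$, and drops one if $j=k$. The cell $E'$ determines the cell of $\sigma(\bar a,d)$, which we denote by $E'_\sigma$.

An *option* for the slot is a selection $\sigma$ together with a location $(u',E'_\sigma)\in\Lambda$ with $|u'|=|u|+1$. Each slot has at most one *installed* option. This gives a transition with action $\alpha$, whose guard defines $E'$ and whose assignment is $\sigma$. Cells are disjoint, so the resulting hypothesis $\mathcal H$ is deterministic. It has at most $k$ registers.

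### 4.3 Counterexample Analysis

Suppose that $\mathcal H$ has a run on $w=w_1\cdots w_m$, which after $i$ steps is in location $(u_i,E_i)$ with register values $\bar a_i$. Define
$$w^{(i)}=u_i(\bar a_i)\,w_{i+1}\cdots w_m .$$
Then $w^{(0)}=w$, and $\mathcal L(w^{(m)})$ is the label of the last location. If this label differs from $\mathcal L(w)$, binary search finds an $i$ with $\mathcal L(w^{(i-1)})\neq\mathcal L(w^{(i)})$. The option used in step $i$ is then marked as *refuted* for its slot.

### 4.4 The Core Algorithm

The learner submits $\mathcal H$ to equivalence queries until it receives *yes*. For each counterexample $w$, it repeatedly runs $\mathcal H$ on $w$ and applies the first of the following rules that fits.

1. *The run reaches a slot with no installed option.* Let $(u,E)$ be the location, $\bar a$ the register values and $\alpha(d)$ the next symbol. If the slot has no unrefuted option, *expand* it: add $\mathit{Reduce}(u(\bar a)\alpha(d),\sigma(\bar a,d))$ to $\Lambda$ for every selection $\sigma$. Then install an unrefuted option.
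2. *The run ends with the wrong label.* Refute an option as in Section 4.3, and uninstall it.
3. *The run ends with the right label.* Proceed to the next equivalence query.

## 5 Correctness and Complexity

The next two theorems are proved in Appendices A and B.

**Theorem 1 (Upper bound).** *Fix a theory of height at most $h$ and a number $k$. Put $\gamma=M\cdot\beta(12(k+1)M^2)$. For every $k$-register target, the algorithm returns a deterministic $k$-register hypothesis that is correct on all words of length at most $M$. The number of queries and the size of each hypothesis are*
$$O\big(|\Sigma|\,n^2\,\gamma^{\,c_0hk}\big),$$
*where $c_0$ is an absolute constant. If the theory is effective, the running time is polynomial in this bound and in the bit length of the counterexamples.*

**Theorem 2 (Lower bound).** *Fix a theory of finite height whose group is not virtually nilpotent. There is a $k$ such that the following holds for all $K$ and $e$. No randomized learner learns all plain $k$-register targets over two actions up to horizon $M$, with probability at least $2/3$, using at most $(n+M)^e$ queries and hypotheses with at most $K$ registers and size at most $(n+M)^e$.*

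*If the growth is exponential, $(n+M)^e$ can be replaced by $2^{c(n+M)^{1/8}}$, for some $c>0$ that depends on $K$ and the theory. If the action is free, $k=5$ suffices.*

For a virtually nilpotent group, $\gamma$ is polynomial in $M$. We thus obtain our main result.

**Theorem 3 (Dichotomy).** *For a theory of finite height, the following are equivalent.*

1. *The group $G$ is virtually nilpotent.*
2. *For every $k$, the $k$-register targets are learnable up to horizon $M$ with deterministic $k$-register hypotheses, with the number of queries and the hypothesis sizes polynomial in $n$, $|\Sigma|$ and $M$.*
3. *For every $k$ there is a $K$ such that the plain $k$-register targets are learnable with such polynomial bounds by a randomized learner, with success probability $2/3$ and possibly nondeterministic $K$-register hypotheses.*

Under a standard assumption, other forms of hypotheses do not help, and the exponent must grow with $k$. *Assumption PRF* states that there is a pseudorandom function family $f_\kappa:\{0,1\}^\lambda\to\{0,1\}$, secure against polynomial-size circuits, whose members have branching programs with at most $\lambda^a$ nodes for a fixed integer $a$. It follows from the hardness of factoring Blum integers for such circuits [20]. Appendix C proves the next theorem.

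**Theorem 4.** *Assume PRF, and fix an effective theory of finite height. Consider randomized polynomial-time learners for plain $k$-register targets up to horizon $M$, with success probability $2/3$ and any hypotheses that can be evaluated in polynomial time.*

1. *If $G$ is not virtually nilpotent, then for some $k$ there is no such learner.*
2. *If $G$ is infinite, there is a $\delta>0$ such that, for all large $k$, no such learner uses only $O((n+M)^{\delta k})$ queries.*

If only queries are counted, the horizon can be replaced by a parameter of the language. Let $m^*\ge1$ be the least number such that every target with at most $n$ locations and $k$ registers either accepts $\mathcal L$ or misclassifies a word of length at most $m^*$. It exists because these targets accept finitely many languages.

**Corollary 1.** *Fix $k$ and a theory of finite height with a virtually nilpotent group. Suppose that equivalence queries concern all words, may also be posed on targets, and return shortest counterexamples. Then $\mathcal L$ can be identified exactly, by a $k$-register target with the fewest locations, using a number of queries polynomial in $n$, $|\Sigma|$ and $m^*$. No bound on computation is claimed.*

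*Proof.* For $M=1,2,\dots$, run the algorithm, treating a counterexample longer than $M$ as *yes*. Then submit a $k$-register target with the fewest locations among those that agree with the result up to length $M$. It has at most $n$ locations, so it is correct at the latest when $M=m^*$. ∎

## 6 Evaluation on Concrete Theories

We now evaluate the criterion analytically. Here *easy* means that Theorem 3(2) holds, and *hard* means that the exponential case of Theorem 2 applies.

**Corollary 2.** *Every theory given by invertible affine maps of $\mathbb K^d$ is easy or hard. For $\mathbb K=\mathbb Q$, it is decidable which, and easy theories are learnable in polynomial time for fixed $k$. For affine maps of the line $\mathbb Q$, the theory is easy exactly when all slopes are $\pm1$ or all maps have a common fixed point.*

*Proof.* The group is a matrix group, so it is virtually nilpotent or has exponential growth. For rational matrices, virtual nilpotency is decidable [6].

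Rational affine theories are effective. Gaussian elimination computes $\mathrm{Fix}(X)$. If it has dimension $i\ge1$, the curve $(t,t^2,\dots,t^i)$, in coordinates of this subspace, meets each of its proper affine subspaces in at most $i$ points. Trying $j+i|Y|$ values of $t$ therefore finds the required $j$ values, unless some element of $Y$ fixes all of $\mathrm{Fix}(X)$.

On the line, the two stated conditions make $G$ virtually abelian. If both fail, some $g\in F$ has a slope other than $\pm1$, and some $f\in F$ moves its fixed point. Suitable equal powers of $g$ and $fgf^{-1}$ are distinct maps with a common slope of at least 2. Their $2^r$ compositions of length $r$ are distinct, so the growth is exponential. ∎

The table gives examples. Inverses are included, and arithmetic is without a modulus.

| Data | Operations | Group | Result |
|---|---|---|---|
| $\mathbb N$ | none | trivial | easy |
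| $\mathbb Z$ | $x+1$ | $\mathbb Z$ | easy |
| $\mathbb Q$ | $2x,\ 3x$ | $\mathbb Z^2$ | easy |
| $\mathbb Q^2$ | $(x+c,\ y+x+c)$ for bytes $c$ (Fletcher) | nilpotent | easy |
| $\mathbb Q$ | $2x,\ x+1$ | exponential growth | hard |
| $\mathbb Q$ | $31x+c$ for bytes $c$ | exponential growth | hard |
| reduced terms | encryption under two keys, with cancellation | free | hard |

Theorem 2 also covers groups of intermediate growth [11] acting on themselves, although they have no free subsemigroup on two generators.

Finite height cannot be omitted. Let $\mathcal D=\mathbb Z\times\{0,1\}$, with the shift and the operation that swaps $(0,0)$ and $(0,1)$. These generate the lamplighter group, which has exponential growth. However, the swap can be expressed by a case distinction on two constants. Every target is thus a target over the shift and these constants, and that theory is easy.

## 7 Conclusion

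For invertible operations of finite height, a fixed number of registers and a given horizon, the growth of the operations decides whether RA learning has polynomial cost. When growth is polynomial, restricting prefixes to templates achieves this cost. Otherwise, no restriction policy achieves it with hypotheses that store boundedly many inputs.

The exponents in Theorem 1 are large, and we have not implemented the algorithm. Further work includes (i) combining templates with classification trees to reduce tests in practice, (ii) treating order guards and non-invertible operations, and (iii) finding the right criterion for theories of infinite height.

## A Proof of Theorem 1

We complete the target with a rejecting sink, so that it has at most $n+1$ locations. We first show that the algorithm is well defined, then that every slot has a correct successor, and finally that there are few inequivalent locations.

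**Lemma 1.** *For $X\subseteq G$, there is a $Y\subseteq X$ with $|Y|\le h$ and $\mathrm{Fix}(Y)=\mathrm{Fix}(X)$. If $X$ is finite, there are at most $(|X|+1)^h$ sets of the form $X_d=\{g\in X:g(d)=d\}$.*

*Proof.* Add elements of $X$ to $Y$ as long as $\mathrm{Fix}(Y)$ shrinks. This stops within $h$ steps. Now apply this to $X_d$. Since $d\in\mathrm{Fix}(Y)$, the set $X_d$ consists exactly of the $g\in X$ that fix $\mathrm{Fix}(Y)$ pointwise. So $Y$ determines $X_d$. ∎

Write $w\approx w'$ if the two words have the same actions and satisfy the same equations $g(e)=e'$, where $|g|\le2M$ and $e,e'$ are positions or members of $C$. A position stands for its value.

**Lemma 2.** *If $w\approx w'$ and $|w|\le M$, the target takes the same transitions on both words. Each final register holds $g(e)$, where $g\in B(M)$ and the position or constant $e$ are the same for both words.*

*Proof.* By induction, before step $i$ each register holds $g(e)$ with $|g|\le i-1$, for the same $g$ and $e$ in both runs. Each equation tested in step $i$ is then equivalent to one of the form $g'(e)=e'$ with $|g'|\le2i\le2M$. ∎

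We call $e$ the *source* of the register.

**Lemma 3.** *Let $\bar a$ and $\bar b$ lie in the same cell, and let $u$ be a template. Then $u(\bar a)\approx u(\bar b)$. The same blocks are rooted in both words, and a block contains $a_i$ in the first exactly when it contains $b_i$ in the second. Two template terms that agree at $\bar a$ also agree at $\bar b$.*

*Proof.* Each property is determined by equations $g(g_1(y))=g_2(y')$ with $|g|\le2M$ and $|g_1|,|g_2|\le\Delta$. These are among the equations that define cells, because $2\Delta+2M\le3\Delta$. ∎

By Lemmas 2 and 3, the label of a location does not depend on the tuple used to test it.

**Lemma 4.** *Let $\bar b$ have $\min(|w|,k)$ entries. Then $\mathit{Reduce}(w,\bar b)$ is defined and returns a location $(u,E)$ with $u(\bar b)\approx w$. The words $u(\bar b)$ and $w$ agree on every block of $w$ that is rooted or contains an entry of $\bar b$.*

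*Proof.* Consider one move in the first step. The block is not rooted, so $e\notin P$. Hence $P$ contains $(M+|C|)\beta(\Delta)$ values of the type of $e$. The distance condition excludes at most $(M-1+|C|)\beta(\Delta)$ of them, so $c$ exists.

An equation $g(g_\pi(e))=g_{\pi'}(e)$ inside the block, with $|g|\le2M$, holds exactly when $g_{\pi'}^{-1}gg_\pi$ fixes $e$. This element has length at most $2\Delta$, so it fixes $e$ exactly when it fixes $c$.

Before the move, the block is at distance more than $2M$ from $C$ and from all other values of the word. After the move, its values are within $\Delta-2M$ of $c$, so the same holds. Thus the move preserves $\approx$ and the blocks, and it makes the moved block rooted.

After the first step, every value is within distance $\Delta$ of $P$ or of an entry of $\bar b$, as the second step requires. The condition of Definition 2 holds for $\bar b$, and by Lemma 3 for its whole cell. ∎

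Consider a slot $((u,E),\alpha,E')$. A pair $(\sigma,(u',E'_\sigma))$ with $|u'|=|u|+1$ is *sound* for it if, for all $(\bar a,d)\in E'$, the target reaches the same state on $u(\bar a)\alpha(d)$ and on $u'(\sigma(\bar a,d))$. If step $i$ of a run uses a sound option, then $\mathcal L(w^{(i-1)})=\mathcal L(w^{(i)})$. Hence *a sound option is never refuted*.

**Lemma 5.** *For every slot and every $(\bar a,d)\in E'$, there is a selection $\sigma$ that forms a sound pair with $\mathit{Reduce}(u(\bar a)\alpha(d),\sigma(\bar a,d))$.*

*Proof.* Let $w=u(\bar a)\alpha(d)$. Each block of $w$ is a union of blocks of $u(\bar a)$ and possibly the last position. It is therefore rooted or contains an entry of $(\bar a,d)$.

The target's registers after $w$ have at most $k$ sources. For each source that is a position in an unrooted block, choose a coordinate of $(\bar a,d)$ whose value occurs in that block. Some selection $\sigma$ keeps all these coordinates. Let $u'$ be the template that $\mathit{Reduce}$ returns for $\sigma$. By Lemma 4, $u'(\sigma(\bar a,d))\approx w$, and the two words agree at every source.

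Now let $(\bar b,e)\in E'$. By Lemma 3, both $u(\bar b)\alpha(e)$ and $u'(\sigma(\bar b,e))$ are $\approx w$. At each source position, the terms of the two templates agree at $(\bar a,d)$, and hence at $(\bar b,e)$. By Lemma 2, the target reaches the same state on both words. ∎

Call $(u,E)$ and $(u',E)$ *equivalent* if $|u|=|u'|$ and, for every $\bar a\in E$, the target reaches the same state on $u(\bar a)$ and $u'(\bar a)$. In the following bounds, constant factors depend on $k$ and the theory.

**Lemma 6.** *The number $\nu$ of cells of tuples of length at most $k+1$ is $O(\gamma^{(h+2)(k+1)})$. The number $\chi$ of equivalence classes of locations is at most*
$$(M+1)\,\nu\,(n+1)\,\big((k+|P|)\,\beta(2\Delta)\big)^k .$$

*Proof.* By Lemma 1, $|P|=O(\gamma^{h+1})$.

Given a tuple, join two variables or pool values if their distance is at most $3\Delta$. Give each variable that is connected to $P$ a parent on a shortest path to $P$. Choose a rooted spanning tree in each remaining component. For a variable with a parent, record the parent and an element of $B(3\Delta)$ that maps the parent to it. For a root, record its $3(2k+1)\Delta$-type.

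This record determines the cell. It determines the values of the variables connected to $P$. Equations between different components are false. Inside a tree, each variable is the image of the root under a known element of length at most $3k\Delta$, so the type of the root decides every equation. Since $3(2k+1)\Delta\le12(k+1)M^2$, Lemma 1 leaves $O(\gamma^{h+2})$ possible records per variable. This bounds $\nu$.

By Lemmas 2 and 3, the target's location after $u(\bar a)$ is the same for all $\bar a\in E$. Each of its registers is given, for all these $\bar a$, by one term $g(y)$, where $|g|\le\Delta+M\le2\Delta$ and $y$ is a variable or a pool value. This location, these terms, $|u|$ and $E$ determine the equivalence class. ∎

*Proof of Theorem 1.* When a slot is expanded, all its options are refuted, so none is sound. By Lemma 5, one of the added locations gives a sound option. This option is unrefuted, so the first rule can be completed. The added location is not equivalent to any location previously in $\Lambda$, since an equivalent location would already have given a sound option.

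There are thus at most $\chi$ expansions, and $|\Lambda|\le1+(k+1)\chi$. The number of pairs of a slot and an option is at most
$$I=|\Lambda|^2\,|\Sigma|\,\nu\,(k+1).$$
An option is uninstalled only when refuted, so each pair is installed at most once and refuted at most once. Every counterexample causes an installation. The algorithm therefore receives *yes* within $I+1$ equivalence queries.

It uses one test per location and at most $\lceil\log_2M\rceil$ tests per refutation. A hypothesis has at most $|\Lambda||\Sigma|\nu$ transitions, each with at most $(k+1+|P|)^2\beta(3\Delta)$ equations. Lemma 6 now gives the stated bounds.

In an effective theory, $g$ is the identity exactly when no value is moved by $g$, and this can be tested. So balls can be enumerated. To compute the pool, consider each $Y\subseteq B(2\Delta)$ with $|Y|\le h$. Compute the set $Y'$ of elements of $B(2\Delta)$ that fix $\mathrm{Fix}(Y)$ pointwise, and list values fixed by $Y$ and by no element of $B(2\Delta)\setminus Y'$. By the proof of Lemma 1, this covers all types. All other steps evaluate and compare polynomially many terms. ∎

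## B Proof of Theorem 2

We first find tuples of values on which a large quotient of $G$ acts freely, and which a guard can recognize. We then use them to store bit strings. Logarithms are to base 2. For a normal subgroup $N$, let $\beta_N(r)$ be the number of cosets of $N$ that meet $B(r)$.

### B.1 Frames

**Lemma 7.** *Let $\mathcal P$ be the class of bounded functions, of polynomially bounded functions, or of subexponential functions. Suppose that the theory has finite height and $\beta\notin\mathcal P$. Then there are a normal subgroup $N$, an infinite set $\Omega\subseteq\mathcal D$ and elements $f_1,\dots,f_b\in G$ with the following properties, where a* frame *is a tuple $(f_1(a),\dots,f_b(a))$ with $a\in\Omega$.*

1. *$\beta_N\notin\mathcal P$.*
2. *The frames are defined by a guard with basic terms and no constants.*
3. *An element of $G$ fixes all entries of a given frame if and only if it belongs to $N$.*

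*Proof.* Let $\mathrm{Stab}(Y)$ be the pointwise stabilizer of $Y\subseteq\mathcal D$. Since $\mathrm{Stab}(\mathrm{Fix}(\mathrm{Stab}(Y)))=\mathrm{Stab}(Y)$, strict chains of such stabilizers also have at most $h$ steps. In particular, any intersection of them is an intersection of at most $h$ of them.

For $a\in\mathcal D$, let $N_a$ be the pointwise stabilizer of the orbit of $a$. It is a normal subgroup. Let $T$ be the set of all $a$ with $\beta_{N_a}\in\mathcal P$, and let $N_T=\mathrm{Stab}(T)$. The set $T$ is a union of orbits, so $N_T$ is normal and is an intersection of at most $h$ groups $N_a$ with $a\in T$. Hence $\beta_{N_T}$ is bounded by a product of at most $h$ functions in $\mathcal P$, and lies in $\mathcal P$. As $\mathrm{Stab}(\mathcal D)$ is trivial, it follows that $T\neq\mathcal D$.

If $a\in\mathrm{Fix}(N_T)$, normality gives $N_T\subseteq N_a$, so $a\in T$. Thus $T=\mathrm{Fix}(N_T)$.

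Choose $N$ maximal among the groups $N_a$ with $a\notin T$. This gives property 1. Put $\Omega=\mathrm{Fix}(N)\setminus T$. For $a\in\Omega$ we have $N\subseteq N_a$, so $N_a=N$ by maximality. The set $\Omega$ is a nonempty union of orbits. These orbits are infinite, because $G/N$ is infinite and acts faithfully on each.

By Lemma 1, $\Omega=\mathrm{Fix}(X)\setminus\mathrm{Fix}(X')$ for finite sets $X$ and $X'$. Choose $r_0\ge h$ with $X\cup X'\subseteq B(r_0)$, and let $f_1,\dots,f_b$ list $B(r_0)$. Each entry of a frame, other than $a$ itself, is the image of an entry with a shorter index under a member of $F$. Membership of $a$ in $\Omega$ is a condition on equalities between entries. This gives property 2.

Finally, let $S_i$ be the pointwise stabilizer of $\{g(a):g\in B(i)\}$. Then
$$S_{i+1}=S_i\cap\bigcap_{f\in F}fS_if^{-1}.$$
So the chain $S_0\supseteq S_1\supseteq\cdots$ is constant from its first repetition, which occurs within $h$ steps. Hence $S_{r_0}=N_a=N$, which is property 3. ∎

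For a free action of an infinite group, we can simply take $N$ trivial, $\Omega=\mathcal D$ and $b=1$.

### B.2 Storing Bit Strings

**Lemma 8.** *If $4^q\le\beta_N(r)$, there are $g_1,\dots,g_q\in B(r)$ such that the products $g^y=g_q^{y_q}\cdots g_1^{y_1}$, for $y\in\{0,1\}^q$, lie in distinct cosets of $N$.*

*Proof.* Choose the elements greedily. Let $\Pi$ be the set of products of $g_1,\dots,g_i$, where $i<q$. The set $\Pi\Pi^{-1}$ meets at most $4^i<\beta_N(r)$ cosets. Choose $g_{i+1}\in B(r)$ outside them. Then $\Pi$ and $g_{i+1}\Pi$ share no coset. ∎

Let $\Sigma=\{0,1\}$. Write each $g_i$ as a sequence of exactly $r$ operations from $F\cup\{\mathrm{id}\}$. The *walk* from a frame $\bar a$ that *spells* $y$ is the following word of length $b(qr+1)$. It first lists $\bar a$, with action 0. It then has $q$ stages. Stage $i$ lists $r$ tuples, all with action $y_i$. Each tuple is obtained from its predecessor by applying, entrywise, the next operation of $g_i$ if $y_i=1$, and the identity otherwise.

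The last tuple is $g^y(\bar a)$. By Lemmas 7 and 8, the first and last tuples of a walk determine $y$.

A word is *$(j,t)$-consistent* if it consists of $t$ identical rounds, each of which is a sequence of $j$ walks. Its length is $M=tjb(qr+1)$. Its *content* is the string of $jq$ bits spelled in a round.

**Lemma 9.** *Consider a deterministic finite control with $\mu$ states that reads the $tjq$ spelled bits in order, and whose transitions may depend on the position. The $(j,t)$-consistent words that it accepts form the language of a plain target with $(2j+1)b$ registers and at most $2\mu(M+1)$ locations.*

*Proof.* The location records the position, the bit of the current stage and the state of the control. The automaton keeps the current tuple in $b$ registers. It checks that each walk starts with a frame, and checks each later entry by a guard $p=f(x)$.

In the first round, it stores the first and last tuples of each walk. In later rounds, it checks that these tuples recur. Since they determine the walk, this checks that all rounds are identical. ∎

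### B.3 Small Hypotheses Cannot Compare Strings

Take $j=2$, so that the content is a pair $(y,z)$. Let $\mathcal L_*$ be the set of $(2,t)$-consistent words with $y=z$.

**Lemma 10.** *There is a constant $c_1\ge1$, depending only on $K$ and $h$, with the following property. If a hypothesis with $K$ registers and size at most $S$ agrees with $\mathcal L_*$ on all words of length $M$, then $q\le c_1t\log(2SM)$.*

*Proof.* Rewrite each equation of the hypothesis that involves a variable as $g(x)=x'$ or as $x=d$, where $x,x'$ are registers or $p$. Let $\Gamma$ and $V$ be the sets of elements $g$ and values $d$ that occur. Both have size at most $S$.

Fix a frame $\bar a$, and call the finitely many values in walks from $\bar a$ *left values*. Choose a second frame $\bar a'$, whose walks give the *right values*, so that no element of $\Gamma$ maps a left value to a right value or conversely. This is possible because it excludes only finitely many members of $\Omega$.

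Let $w(y,z)$ be the consistent word with these frames and content $(y,z)$. For each $y$, fix an accepting run on $w(y,y)$. At the end of each of the $2t$ walks, record the following *summary*:

- the location;
- for each register, its *origin*, which is the position where its value was read;
- for each register, its value if that value is in $V$;
- for each ordered pair of registers, possibly equal, the set of $g\in\Gamma$ that map the first value to the second.

A set of the last kind is empty, or is determined by one of its members together with the elements of $\Gamma^{-1}\Gamma$ that fix the first value. By Lemma 1, there are at most $1+S(S^2+1)^h$ such sets. Thus there are at most $(2SM)^{c_1t}$ sequences of summaries, for a suitable $c_1$.

Suppose that $y\neq y'$ give the same sequence. We construct an accepting run on $w(y,y')$. During left walks it follows the run on $w(y,y)$, and during right walks it follows the run on $w(y',y')$. The invariant is that, between walks, its location and origins are those of both runs.

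Consider a left walk; right walks are symmetric. Values whose origin is in a left walk are the same as in $w(y,y)$. Equations between a left and a right value are false in both words. Any right value that is used during this walk was in a register when the walk began. In $w(y,y')$, these values are those of the run on $w(y',y')$. As the summaries agree, they satisfy the same equations, among themselves and with $V$, as their counterparts in the run on $w(y,y)$.

Every guard therefore has the same truth value as in that run. The same transitions can be taken, and they restore the invariant. So $w(y,y')$ is accepted, although it is not in $\mathcal L_*$. This contradiction shows that $2^q\le(2SM)^{c_1t}$. ∎

### B.4 The Adversary

*Proof of Theorem 2.* Apply Lemma 7 with the polynomially bounded functions, or with the subexponential functions if the growth is exponential. Put $k=5b$. For $r\ge2$, let
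$$q=\lfloor\tfrac12\log\beta_N(r)\rfloor,\qquad s=\lceil\log r\rceil,\qquad t=\lceil\sqrt{q/s}\,\rceil,\qquad \tau=\sqrt{qs}.$$
For every constant $D$ there are arbitrarily large $r$ with $q\ge Ds$. We consider only such $r$, with $D\ge1$ large. Then $st\ge\tau$ and $q/t\ge\tau/2$.

For a matrix $A\in\mathbb F_2^{st\times q}$, let $\mathcal L_A$ be the set of $(2,t)$-consistent words whose content satisfies $Ay=Az$. A control with $2^s+1$ states checks $s$ rows in each round. Since $\beta(r)\le(|F|+1)^r$, we have $q=O(r)$. By Lemma 9, $\mathcal L_A$ has a plain target with $k$ registers, where $M=O(r^3)$ and $n=O(r^4)$.

In particular, $\log(2M)\le c_2s$ for a constant $c_2$. By Lemma 10, a $K$-register hypothesis of size $S$ that agrees with $\mathcal L_*$ up to length $M$ satisfies
$$\log S\ \ge\ \frac{\tau}{2c_1}-c_2s\ \ge\ \frac{\tau}{4c_1},$$
provided that $D\ge(4c_1c_2)^2$.

Suppose that a learner uses at most $2^{\tau-1}$ queries, and hypotheses of size less than $2^{\tau/(4c_1)}$. Fix its random choices, and answer its queries according to $\mathcal L_*$, choosing counterexamples by a fixed rule. By the last inequality, a counterexample always exists. This produces at most $2^{\tau-1}$ labeled words, which do not depend on $A$.

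Now choose $A$ uniformly at random. We have $\mathcal L_*\subseteq\mathcal L_A$, and each fixed word outside $\mathcal L_*$ belongs to $\mathcal L_A$ with probability at most $2^{-st}\le2^{-\tau}$. With probability at least $1/2$, all answers are therefore valid for $\mathcal L_A$.

Let the teacher for $\mathcal L_A$ follow the same rule whenever it gives a valid counterexample. By averaging, there is an $A$ for which the learner fails with probability at least $1/2$.

Finally, $\tau\ge\sqrt D\,\log r$ and $n+M=O(r^4)$. For large $D$ and $r$, both thresholds exceed $(n+M)^e$. In the exponential case, $q=\Theta(r)$, so $\tau=\Omega(\sqrt r)=\Omega((n+M)^{1/8})$. For free actions, $b=1$ gives $k=5$. ∎

## C Proof of Theorem 4

We use Lemma 8 with $r=\lambda$, and choose $j$ and $q$ with $jq\le\lambda$. For $\varphi:\{0,1\}^\lambda\to\{0,1\}$, let $\mathcal L_\varphi$ be the set of $(j,\lambda^a)$-consistent words whose content $x$ satisfies $\varphi(x0^{\lambda-jq})=1$.

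For $\varphi=f_\kappa$, a control can make one step of the branching program in each round. By Lemma 9, $\mathcal L_\varphi$ then has a plain target with $(2j+1)b$ registers, and $n+M\le\lambda^{2a+3}$ for large $\lambda$.

Suppose that a polynomial-time learner uses at most $Q$ queries on these targets, and that $\lambda Q\le2^{jq}$ for infinitely many $\lambda$. We build a distinguisher with oracle access to $\varphi$. It has one frame and $g_1,\dots,g_q$ as advice, and simulates the learner as follows.

- For a membership query, it checks consistency, extracts the content and calls the oracle.
- For an equivalence query, it takes $\lambda$ contents not used before, and evaluates the hypothesis on a consistent word for each. If one evaluation disagrees with the oracle, it returns that word as a counterexample. Otherwise it stops and outputs 1.
- If the learner stops, or exceeds its time or query bound, it outputs 0.

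There are enough unused contents, and effectiveness makes the simulation polynomial. If $\varphi=f_\kappa$, all answers are valid, so the output is 1 with probability at least $2/3$. If $\varphi$ is uniformly random, each equivalence query leads to output 1 with probability at most $2^{-\lambda}$. The total probability is then at most $Q2^{-\lambda}$, which is negligible. This contradicts Assumption PRF.

For part 1, apply Lemma 7 with the polynomially bounded functions. Take $j=1$ and $q=\min(\lambda,\lfloor\frac12\log\beta_N(\lambda)\rfloor)$. Then $2^q$ exceeds any given polynomial for infinitely many $\lambda$. So no polynomial-time learner exists for $k=3b$.

For part 2, apply Lemma 7 with the bounded functions. Then $G/N$ is infinite, so $\beta_N(\lambda)\ge\lambda$. Take $q=\lfloor\frac12\log\lambda\rfloor$ and $j=\lfloor(k-b)/(2b)\rfloor$. For large $\lambda$ we have $jq\le\lambda$ and $2^{jq}\ge\lambda^{j/3}$. Put $\delta=1/(20b(2a+3))$. A bound $Q=O((n+M)^{\delta k})$ gives $\lambda Q=O(\lambda^{1+k/(20b)})$. For all large $k$, this is at most $\lambda^{j/3}$ once $\lambda$ is large, which again contradicts the assumption. ∎
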